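# The Cost of the Lexicographic Bounding Box in Randomized Pivoting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study **MSWPivot**, Finschi's pivot form of the algorithm of Matoušek, Sharir, and Welzl, which encloses a linear program in the symbolic box $0\le x_i\le L^i$. For $m$ rows and $d\ge 5m^2$ variables we construct linear programs in general position on which the expected number of pivots is at least $(d/30m^3)^m$, although these programs have only $m+1$ dual feasible bases. For fixed $m$ the algorithm thus visits a constant fraction of all bases. For programs in general position with $d\ge\max\{5m^3,m^{\ln m}\}$ we prove a matching upper bound $(Cd/m^3)^m$, where $C$ is an absolute constant. The exponent $m$ is caused by the box: with a single bounding constraint in its place, the lexicographic dual simplex method needs $O(d^{\lceil m/2\rceil})$ pivots for fixed $m$, under every pivot rule.

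## 1 Introduction

We consider linear programs of the form

$$\max c^Tx \text{ subject to } Ax\le b,\ x\ge 0, \tag{LP}$$

where $A$ has $m$ rows and $d$ columns, so that there are $n=d+m$ inequalities. Our measure of work is the number of pivots.

In 1992 Kalai [8] and Matoušek, Sharir, and Welzl [11] proved subexponential bounds for randomized algorithms which Goldwasser [6] later recognized as dual to each other; the common rule is now called Random-Facet. The algorithm of [11] needs a dual feasible basis to start from. Finschi [2] removed this requirement by adding a *lexicographic bounding box* $x_i\le L^i$, where $L$ is a symbolic large number. He showed that the resulting dual simplex method **MSWPivot** obeys the recurrence of [11], and hence makes at most $e^{4\sqrt{d\ln(m+1)}}$ pivots in expectation. For few rows the recurrence, inequality (3) of [2], gives a better bound: comparing leading terms for fixed $m$ and $d\to\infty$ yields

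$$(1+o(1))\,\frac{2^m d^m}{m!\,(m+1)!}. \tag{1}$$

Matoušek's lower bound, discussed in [2], concerns abstract problems. For linear programs, Friedmann, Hansen, and Zwick [3] proved a lower bound of $2^{\tilde\Omega(n^{1/3})}$ for Random-Facet, on examples where both $d$ and $m$ grow. A fixed number of rows corresponds to a dual polyhedron of fixed dimension. Here Kaibel, Mechtel, Sharir, and Ziegler [7] determined the linear worst case in dimension three, and Gillmann [5] gave a quadratic bound for abstract orientations in dimension four.

Without a box, (1) is far from the truth, since the upper bound theorem [12] allows only $O(d^{\lfloor m/2\rfloor})$ dual vertices. One might therefore expect that the exponent in (1) can be halved. We show that for **MSWPivot** it cannot be lowered at all.

- For $d\ge5m^2$ there are programs in general position which need at least $(d/30m^3)^m$ pivots in expectation (Theorem 6).
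- For programs in general position with $d\ge\max\{5m^3,m^{\ln m}\}$, the expected number of pivots is at most $(Cd/m^3)^m$ (Theorem 11). For these programs, then, (1) can be improved by a factor $m!$ and by no more, up to $2^{O(m)}$.
- For fixed $m$, only $O(d^{\lceil m/2\rceil})$ pivots are needed if the box is replaced by one constraint. For programs in general position, the same holds if we keep the box and use the long-step ratio test (Theorem 12).

The closest earlier result in spirit is due to Fukuda and Kaluzny [4]. They showed that in fixed dimension the deterministic least-index criss-cross method can visit a constant fraction of the vertices of an arrangement. Our construction raises the dimension one step at a time and deforms a prism, an idea of Klee and Minty [9] developed by Amenta and Ziegler [1]. What is particular here is that the box lets the algorithm pass through some hyperplanes. We use each of these as a copy of the preceding example, and we cut the facets along the route into short pieces so that no random choice skips many copies. The upper bound combines Kalai's counting of active facets [8] with the upper bound theorem.

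## 2 The Arrangement of a Boxed Program

We recall the setting of [2]. Let $X=\{1,\dots,d\}$ and $Y=\{d+1,\dots,n\}$, and let $\xi\in\mathbb R^n$ consist of $x$ and the slacks $b-Ax$. The bounds are $0\le\xi_i\le L^i$ for $i\in X$ and $0\le\xi_i$ for $i\in Y$. All statements refer to sufficiently large $L$.

A *dictionary* $D$ is given by a basis $B\subseteq X\cup Y$ with $|B|=m$ and by a flag for every variable of the nonbasis $N$, which puts this variable at one of its bounds. This determines values $\xi^=$ of all variables. A variable $i\in B$ is *violated* if $\xi_i^=$ is outside its bounds. The dictionary is *dual feasible* if $\xi^=$ is optimal subject to the $d$ flagged bounds alone. Ties in the objective are broken by maximizing $(c^Tx,x_1,\dots,x_d)$ lexicographically.

**Algorithm MSWPivot** ([2])**:**
Input: A dual feasible dictionary $D$ and a set $M\supseteq N$ of *marked* variables.

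1. **if** $B\cap M=\emptyset$ **then return** $D$;
2. choose $i\in B\cap M$ uniformly at random;
3. $D:=$ **MSWPivot**$(M\setminus\{i\},D)$; *(first type call)*
4. **if** $i$ is not violated **then return** $D$;
5. optimize subject to the flagged bounds and the violated bound of $i$; stop the whole run if they are infeasible, and otherwise pivot to the dictionary $D$ of the optimum;
6. **return MSWPivot**$(M,D)$. *(second type call)*

The run starts with $M=X\cup Y$ and with the dual feasible dictionary of the basis $B=Y$.

We follow the algorithm in the space of dual variables $y\in\mathbb R^m$. Put

$$g_i(y):=A_{\cdot i}^Ty-c_i\quad(i\in X),\qquad g_{d+r}(y):=y_r\quad(1\le r\le m),$$

and let $H_i:=\{y\mid g_i(y)=0\}$ and $E_I:=\bigcap_{i\in I}H_i$. The dual objective of the boxed program is

$$\Phi(y):=b^Ty+\sum_{i\in X}L^i\max\{0,-g_i(y)\}\qquad(y\ge0).$$

**Definition 1 (General Position; Vertices and Edges)** *The program is* in general position *if any $m$ of the hyperplanes $H_i$ have exactly one common point and no $m+1$ have a common point. These points are the* vertices. *For a vertex $v\in E_B$ and $i\in B$, the two* edges leaving $H_i$ *run from $v$ along the line $E_{B\setminus\{i\}}$ to the next vertex, or to infinity. An edge is* descending *if it lies in the orthant $y\ge0$ and $\Phi$ decreases along it.*

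**Lemma 2** *Let the program be in general position.*

*(i) A dictionary with basis $B$ and vertex $v\in E_B$ is dual feasible if and only if $v\ge0$ and the variables flagged at their upper bounds are those with $g_j(v)<0$. Its objective value is then $\Phi(v)$.*

*(ii) In such a dictionary, $i\in B$ is violated if and only if a descending edge leaves $H_i$. Line 5 moves to the other end of this edge, and it stops the run if the edge is a ray.*

*(iii) If a call with unmarked set $I$ returns, then its vertex minimizes $\Phi$ on $E_I\cap\{y\ge0\}$.*

**Proof:** For every $y$ we have the identity

$$c^Tx=b^Ty-\sum_{i=1}^n g_i(y)\,\xi_i. \tag{2}$$

For $y=v$ this is the objective row of the dictionary, and $g_j(v)\ne0$ for $j\in N$. This gives (i).

Let $y\ge0$ lie on an edge leaving $H_i$. Applying (2) to $\xi^=$ gives

$$\Phi(y)-\Phi(v)=\begin{cases}g_i(y)\,\xi_i^= & \text{if } g_i(y)>0,\\ g_i(y)\,(\xi_i^=-L^i)&\text{if } g_i(y)<0.\end{cases} \tag{3}$$

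So descending edges correspond to violated bounds. Suppose that a descending edge ends in $v'\in H_j$. The dual feasible dictionary of $v'$ keeps the flags of $N\setminus\{j\}$ and puts $i$ at the violated bound. Since $\Phi$ increases from $v'$ back to $v$, formula (3) at $v'$ shows that the old bound of $j$ holds strictly. Hence this is the dictionary required in line 5. If the edge is a ray, then the upper bound on $c^Tx$ which (2) derives from the $d+1$ bounds tends to $-\infty$, so they are infeasible. This proves (ii).

During a call the variables of $I$ stay basic, and on return no marked variable is violated. For $y\in E_I$ with $y\ge0$, identity (2) then gives $\Phi(v)\le\Phi(y)$. ■

In particular $\Phi$ decreases with every pivot, no vertex is visited twice, and there are fewer than $\binom nm$ pivots.

## 3 Labyrinths

We first build the examples in a geometric setting with two kinds of hyperplanes: *walls*, which cannot be crossed, and *screens*, which can. Section 4 shows that the box produces both kinds.

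### 3.1 The Walk in a Labyrinth

**Definition 3 (Labyrinth)** *A* labyrinth *in $\mathbb R^r$ consists of finitely many walls $w\ge0$, which define a nonempty polytope $P$, finitely many further hyperplanes called screens, and an affine* height *$h$, such that:*

- *(a) the walls and screens through any point of $P$ have linearly independent normals;*
- *(b) $h$ is not constant on any edge.*

*Here vertices and edges are those of the arrangement of all walls and screens which lie in $P$.*

There is a unique lowest vertex $s$ and a unique highest vertex $t$. Each lies on exactly $r$ walls and on no screen. We call the labyrinth *proper* if no wall contains both.

**Algorithm Walk:**
Input: A vertex $v$ and a set $I$ of hyperplanes through $v$.

1. **if** $|I|=r$ **then return** $v$;
2. choose a hyperplane $H\notin I$ through $v$ uniformly at random;
3. $v:=$ **Walk**$(I\cup\{H\},v)$;
4. **if** no upward edge at $v$ leaves $H$ **then return** $v$;
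5. make a *step* along this edge to its other end $v'$;
6. **return Walk**$(I,v')$.

At the returned vertex no upward edge stays in all hyperplanes of $I$. This vertex is therefore the highest point of $P$ on these hyperplanes. The *cost* of the labyrinth is the expected number of steps of **Walk**$(\emptyset,s)$.

**Lemma 4 (Stability)** *A sufficiently small change of the coefficients turns a labyrinth into a labyrinth with the same vertices (as sets of hyperplanes) and the same directed edges, and hence with the same cost.*

**Proof:** The perturbed polytope stays in a small neighbourhood of $P$. By compactness, hyperplanes without a common point in the polytope do not acquire one. Independent normals stay independent. Every vertex moves continuously and stays on the same side of all hyperplanes not containing it. These sides determine the edges, and the directions are given by strict inequalities between heights. ■

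### 3.2 Raising the Dimension

**Theorem 5 (Lifting)** *Given a proper labyrinth in $\mathbb R^r$ of cost $T$ and an integer $R\ge1$, there is a proper labyrinth in $\mathbb R^{r+1}$ with $4(r+1)R+1$ more hyperplanes and with cost at least $\frac{R}{2r+4}\,T$.*

**Proof:** Normalize $h(s)=0$ and $h(t)=1$. The new points are $(y,z)\in\mathbb R^r\times\mathbb R$, and the new height is $z$.

**Construction.** Let $K:=4(r+1)R$. All congruences are modulo 4. For $0\le k\le K$ put

$$\lambda_k(y,z):=\begin{cases}z-k-\frac12h(y)&\text{if }k\equiv0,1,\\[2pt] z-k-\frac12(1-h(y))&\text{if }k\equiv2,3,\end{cases}\qquad \Lambda_k:=\{\lambda_k=0\}.$$

Over $P$, the hyperplane $\Lambda_k$ has heights between $k$ and $k+\frac12$. Its highest point lies over $t$ if $k\equiv0,1$ and over $s$ if $k\equiv2,3$. Over a neighbourhood of $P$ we have $\lambda_0>\lambda_1>\dots>\lambda_K$.

Assign the indices $1,5,9,\dots$ below $K$ cyclically to the $r$ walls through $t$, and the indices $3,7,11,\dots$ cyclically to the $r$ walls through $s$. These $2r$ walls are distinct because the labyrinth is proper. The indices $l_1<\dots<l_e$ assigned to a wall $w$ are its *folds*. The first is less than $4r$, and consecutive folds differ by $4r$. The other walls have no folds.

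For a small $\varepsilon>0$ the new labyrinth has the following hyperplanes.

- Every old wall $w$ is replaced by its *pieces*, the walls
$$w^{(i)}:=w(y)-\varepsilon(\lambda_{l_1}+\dots+\lambda_{l_i})\ge0\qquad(0\le i\le e).$$
For $i<e$ we say that $w^{(i)}$ *ends at* $l_{i+1}$.
- There are two more walls, the floor $\lambda_0\ge0$ and the ceiling $\lambda_K\le0$.
- The screens are the old screens, extended vertically, and $\Lambda_2,\Lambda_4,\dots,\Lambda_{K-2}$.

Each index $0,\dots,K$ adds one hyperplane, as claimed. The new polytope $P'$ lies over $P$, since $w^{(0)}=w$. Consecutive pieces differ by $\varepsilon\lambda_l$, where $l$ is the fold between them. So within $P'$ the piece $w^{(i)}$ can vanish only between $\Lambda_{l_i}$ and $\Lambda_{l_{i+1}}$, where $l_0:=0$ and $l_{e+1}:=K$.

**The result is a proper labyrinth.** Let $Q_k$ be the part of $P'$ between $\Lambda_k$ and $\Lambda_{k+1}$. It is defined by these two hyperplanes and one piece of every old wall. For $\varepsilon=0$ it is a prism over $P$. With the old screens this prism is a labyrinth, since each edge is vertical or lies in $\Lambda_k$ or $\Lambda_{k+1}$ over an old edge. By Lemma 4, $Q_k$ is a labyrinth with the same structure for small $\varepsilon$.

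A point of $Q_k$ lies on a hyperplane of the new labyrinth which does not belong to $Q_k$ only if it lies on $\Lambda_l$ for a fold $l\in\{k,k+1\}$ and on both pieces meeting there. These two pieces define the same flat as one piece together with $\Lambda_l$, and $\Lambda_l$ is not itself a hyperplane of the new labyrinth. Hence (a) and (b) carry over from the $Q_k$ to $P'$.

Let $s_k,t_k\in\Lambda_k$ be the points which lie over $s$ and $t$ for $\varepsilon=0$. The segments $s_ks_{k+1}$ and $t_kt_{k+1}$ are upward edges of $Q_k$. The lowest vertex is $s_0$ and the highest is $t_K$, and they share no wall.

**Highest points of the hyperplanes.** The structure of the prisms shows the following.

- The highest point of $P'$ on $\Lambda_k$ is $t_k$ for $k\equiv0$ and $s_k$ for $k\equiv2$.
- The highest point of $P'$ on a piece which ends at $l$ is $t_l$ for $l\equiv1$ and $s_l$ for $l\equiv3$.

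For the second statement note that the piece does not extend above $\Lambda_l$, and that its old wall contains $t$ or $s$, respectively. In every case the upward edge leaving the hyperplane leads to the next point of the same sequence $(s_k)$ or $(t_k)$. This point is a vertex, because a screen, the ceiling, or a new piece is met there.

**The rounds.** Call an execution of lines 2 to 5 with $I=\emptyset$ a *round*. The first round starts at $s_0$. By the preceding paragraph the rounds proceed as follows.

| Start of the round | Hyperplanes through it | Next start if $\Lambda_k$ is chosen | Next start if a piece ending at $l$ is chosen |
|---|---|---|---|
| $s_k$, $k\equiv0$ | $\Lambda_k$ and $r$ pieces | $t_{k+1}$ | $s_{l+1}$, $l+1\equiv0$ |
| $t_k$, $k\equiv1$ | $r+1$ pieces | – | $t_{l+1}$, $l+1\equiv2$ |
| $t_k$, $k\equiv2$ | $\Lambda_k$ and $r$ pieces | $s_{k+1}$ | $t_{l+1}$, $l+1\equiv2$ |
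| $s_k$, $k\equiv3$ | $r+1$ pieces | – | $s_{l+1}$, $l+1\equiv0$ |

Here $l\le k+4r$, so a round raises the index by at most $4r+1$. Since $(4r+1)R<K$, the table is valid for the first $R$ rounds.

The residue of $k$ is thus a Markov chain on the cycle $0\to1\to2\to3\to0$. It leaves 0 and 2 with probability $\frac1{r+1}$, and it leaves 1 and 3 with probability one. Its stationary distribution is $\frac1{2r+4}(r+1,1,r+1,1)$. From the stationary distribution, the expected number of transitions $0\to1$ in $R$ rounds is $\frac R{2r+4}$. A start in 0 is at least as good as any other, because any other start must first reach 0.

In a transition $0\to1$, line 3 runs on a hyperplane $\Lambda_k$ with $k\equiv0$ and starts at $s_k$. In the coordinates $y$, the section $P'\cap\Lambda_k$ has height $k+\frac12h(y)$. It has the old screens and one slightly perturbed copy of each old wall, and no other hyperplane meets it. By Lemma 4 this call makes $T$ steps in expectation, using fresh random choices. ■

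## 4 Transformation from Labyrinths to LP

The box charges $L^i$ for violating the $i$th dual constraint. While one constraint is violated, those of smaller index are too cheap to matter and act as screens, and those of larger index act as walls.

**Theorem 6 (Lower Bound for MSWPivot)** *For all $m\ge1$ and $d\ge5m^2$ there is a program (LP) in general position with $m$ rows and $d$ variables such that:*

*(i) without the box, the program has an optimal solution and exactly $m+1$ dual feasible bases;*

*(ii)* **MSWPivot** *makes at least $\left(\dfrac{d}{30m^3}\right)^m$ pivots in expectation.*

**Proof:** Let $R:=\lfloor d/5m^2\rfloor\ge d/10m^2$. An interval with $R$ screens is a proper labyrinth in $\mathbb R^1$ with $R+2$ hyperplanes and cost $R+1$. Lifting to dimension $j\ge2$ adds at most $5jR$ hyperplanes and multiplies the cost by at least $R/(2j+2)\ge R/3m$. We obtain a labyrinth in $\mathbb R^m$ with at most $5m^2R\le d$ hyperplanes and with cost at least $(R/3m)^m\ge(d/30m^3)^m$.

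Add walls which miss $P$ until there are $n-1$ hyperplanes. By Lemma 4 we may assume that no $m+1$ of them meet and that any $m$ of the normals, including that of $h$, are independent. Write every screen as $g=0$ with $g(t)>0$. Add one more affine function, the *lid*

$$g(y):=h(y)-h(t)+\delta.$$

Choose $\delta>0$ so small that the lid is negative at all vertices of the labyrinth except $t$, and that all screens are positive on the simplex $P\cap\{g\ge0\}$. Avoiding finitely many values of $\delta$ keeps the arrangement in general position.

Take the $m$ walls through $s$ as coordinates $g_{d+1},\dots,g_n$, so that $s=0$. Number the other functions $g_1,\dots,g_d$ with the screens first, then the lid, with index $p$ say, and then the remaining walls. This defines $A$ and $c$. Choose any $b>0$. Then $x=0$ is feasible, and the dual feasible region $\{y\mid g_i(y)\ge0\text{ for all }i\}$ is the simplex cut off by the lid. This proves (i).

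Let $v\ne t$ be a vertex of the labyrinth. At $v$ the lid is negative and all walls are nonnegative. Consider an edge of the arrangement at $v$.

- If the edge stays in $P$, then the slope of $\Phi$ along it is $-L^ph'+O(L^{p-1})$, where $h'\ne0$ is the slope of $h$. So it is descending if and only if it is upward.
- If the edge leaves $P$ through the wall $g_i$, then either $i\in Y$ and the edge leaves the orthant, or $i\in X$ and the slope of $\Phi$ has a positive leading term of order $L^i$ with $i>p$. So it is not descending.

By Lemma 2, **MSWPivot** therefore starts at $s$ and behaves exactly like **Walk**, with $I$ as the set of unmarked variables. The first difference occurs in the last step of **Walk**, which leads to $t$; the corresponding pivot ends on the lid. Hence there are at least as many pivots as steps. ■

**Other boxes.** The lower bound does not depend on the shape of the box. Lemma 2 holds for arbitrary positive upper bounds. If we multiply $A_{\cdot i}$ and $c_i$ by $\Gamma^i$ for a large number $\Gamma$, the same proof applies to a square box $x_i\le L$, as used by Seidel [13]. For prescribed numerical bounds $x_i\le u_i$ we multiply by $\Gamma^i/u_i$.

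## 5 The Upper Bound

Throughout this section the program is in general position, and vertices are those in the orthant. In the examples above only one of the hyperplanes through the current vertex leads to an expensive call. We now show that, because of the lexicographic shape of the box, this is essentially unavoidable.

**Definition 7 (Hard and Soft Variables)** *For a vertex $v$ let $p(v)$ be the largest $i$ with $g_i(v)<0$, or $0$ if there is none. A basic variable $i$ is* hard *at $v$ if $i>p(v)$, and* soft *otherwise.*

If $p(v)>0$, then $\Phi(v)$ is a polynomial in $L$ of degree $p(v)$ with positive leading coefficient; otherwise it is constant. So $p$ never increases during a run, and a hard variable stays hard as long as it is basic.

**Lemma 8** *(i) If $i$ is soft at $v$, then near $v$ the line $E_{B\setminus\{i\}}$ lies in the orthant and $\Phi$ is strictly monotone along it.*

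*(ii) At the beginning of every call, at most one marked basic variable is soft.*

**Proof:** Let $p:=p(v)>i$. Then $i\in X$, so both edges leaving $H_i$ lie in the orthant. By general position $g_p$ is not constant on the line. The term $-L^pg_p$ therefore determines the sign of the slope of $\Phi$ on both sides of $v$. This proves (i).

In the initial basis $Y$ all variables are hard, and a first type call inherits (ii) from its caller. When a first type call returns, all its marked basic variables are hard, by (i) and Lemma 2(iii). The subsequent pivot removes $i$ from the basis and brings in one new variable. So (ii) holds for the second type call as well. ■

We use the following consequence of McMullen's upper bound theorem [12]: *a polyhedron given by fewer than $\nu$ inequalities in a space of dimension $q$ has at most $2\nu^{\lfloor q/2\rfloor}$ vertices.* The spare inequality serves to bound the polyhedron.

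**Lemma 9** *For $1\le k\le m$, at most $2n^{m-\lfloor k/2\rfloor}$ vertices have $k$ or more hard variables.*

**Proof:** Let $v$ be such a vertex, let $J$ consist of the $m-k+1$ smallest indices of its basis, and let $i:=\max J$. Then $i>p(v)$. Hence $v$ is a vertex of the polyhedron

$$\{y\in E_J\mid g_j(y)\ge0\text{ for all }j>i\},$$

which depends only on $J$ and lies in a space of dimension $k-1$. So the number of such vertices is at most $n^{m-k+1}\cdot2n^{\lfloor(k-1)/2\rfloor}=2n^{m-\lfloor k/2\rfloor}$. ■

Call a first type call *hard* if the variable which it unmarks is hard at that moment. Give every pivot the *weight* $m^{-k}$, where $k$ is the number of hard calls in which it is nested.

**Lemma 10** *The expected total weight of the pivots is at most $12^m(n+m^3)^m/m!^3$.*

**Proof:** Consider a call with unmarked set $I$, starting vertex $v$, and $r$ marked basic variables. For a marked variable $j$ let $\mu_j$ be the infimum of $\Phi$ on $E_I\cap H_j\cap\{y\ge0\}$. Call $j$ *active* if $\mu_j\le\Phi(v)$. The marked basic variables are active, so the number $a$ of active variables is at least $r$.

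We show by induction on $a$ that the expected weight of the pivots of this call, counting only hard calls issued within it, is at most

$$F(a,r):=\frac{12^r(a+m^3)^r}{r!^3}.$$

For $r=0$ there are no pivots, so let $r\ge1$.

- The first type call has at most $a-1$ active variables. Its weights are multiplied by $1/m$ unless the chosen variable is soft. By Lemma 8(ii) the expected multiplier is at most $\frac1r\left(1+\frac{r-1}m\right)\le\frac2r$.
- Order the marked basic variables so that $\mu_{i_1}\ge\dots\ge\mu_{i_r}$. If $i_\tau$ is chosen and a pivot follows, then by Lemma 2 the value of $\Phi$ drops below $\mu_{i_\tau}$. So the second type call has at most $a-\tau$ active variables.

The expected weight is therefore at most

$$\frac2rF(a,r-1)+1+\frac1r\sum_{\tau=1}^rF(a-\tau,r). \tag{4}$$

Put $u:=a+m^3$. Since $u\ge2r(r-1)$, Bernoulli's inequality gives $(u-r)^{r-1}\ge\frac12u^{r-1}$. Hence

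$$\frac1r\sum_{\tau=1}^r\bigl(u^r-(u-\tau)^r\bigr)\ \ge\ \sum_{\tau=1}^r\tau\,(u-r)^{r-1}\ \ge\ \frac{r^2}4\,u^{r-1}.$$

Multiplying by $12^r/r!^3$ shows that the last term of (4) is at most $F(a,r)-\frac3rF(a,r-1)$. Finally $F(a,r-1)\ge12^{r-1}\ge r$, so (4) is at most $F(a,r)$. The initial call has $a\le n$ and $r=m$. ■

**Theorem 11 (Upper Bound for MSWPivot)** *For a program in general position and every integer $q\ge1$, the expected number of pivots of* **MSWPivot** *is at most*

$$m^{2q-1}\,\frac{12^m(n+m^3)^m}{m!^3}+2n^{m-q}.$$

*If $d\ge\max\{5m^3,m^{\ln m}\}$, it is at most $(Cd/m^3)^m$ for an absolute constant $C$.*

**Proof:** A pivot nested in fewer than $2q$ hard calls has weight at least $m^{-(2q-1)}$. By Lemma 10 these pivots contribute at most the first term. Every other pivot starts at a vertex with at least $2q$ hard variables, since unmarked variables stay basic. No vertex is visited twice, so by Lemma 9 these pivots contribute at most the second term.

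For the last statement take $q:=\lfloor3m\ln m/\ln n\rfloor+1$. Then $n^q\ge m^{3m}$, and $\ln n\ge\ln^2m$ gives $m^{2q-1}\le m\,e^{6m}$. With $n+m^3\le2d$ and $m!\ge(m/e)^m$, the bound is at most

$$m\left(\frac{24e^9d}{m^3}\right)^m+2\left(\frac{2d}{m^3}\right)^m.\qquad■$$

## 6 Two Ways to Avoid the Cost

Two standard devices remove the behaviour of Theorem 6.

The first is the *long-step* ratio test of the dual simplex method for bounded variables, see [10]. In line 5 we follow the line of the descending edge until $\Phi$ stops decreasing or the line leaves the orthant. We switch the flags of the variables whose hyperplanes are passed and make a single pivot.

The second is the single artificial constraint $x_1+\dots+x_d\le L$ in place of the box. The optimal vertex of the simplex which it forms with $x\ge0$ is a dual feasible start.

**Theorem 12** *(i) With the long-step ratio test,* **MSWPivot** *makes at most $2n^{\lceil m/2\rceil}$ pivots on every program in general position, whatever the random choices are.*

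*(ii) With the single artificial constraint and the lexicographic objective, the dual simplex method makes at most $2(n+2)^{\lceil m/2\rceil}$ pivots on every program, under every pivot rule.*

**Proof:** By Lemma 8(i), a long step cannot end at a vertex where the new basic variable is soft. Since $\Phi$ still decreases, the other basic variables stay hard. So all basic variables are hard throughout the run, and Lemma 9 with $k=m$ gives (i).

In (ii) the lexicographic objective amounts to replacing $c$ by $c+(\varepsilon,\varepsilon^2,\dots,\varepsilon^d)$ for a small $\varepsilon>0$, which removes dual degeneracy. The dictionaries of the run then correspond to distinct vertices of a dual polyhedron with $n+1$ inequalities in $\mathbb R^{m+1}$. The upper bound theorem gives the claim. ■

## 7 Final Remarks

Theorems 6 and 11 determine the worst case of **MSWPivot** on programs in general position as $(\Theta(d/m^3))^m$, provided that $d\ge\max\{5m^3,m^{\ln m}\}$. The box leaves the subexponential bound of [11] intact. For every fixed $m\ge2$, however, it raises the true order of growth, to roughly the square of the bound for one artificial constraint.

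Our upper bound uses general position and the lexicographic shape of the box, both in Lemma 8. We do not know whether degenerate programs, or a square box, can recover the factor $m!$ which separates Theorem 11 from (1).

## References

[1] N. Amenta, G. M. Ziegler: Deformed products and maximal shadows of polytopes, *Contemporary Mathematics*, 223, 1999, pp. 57–90.

[2] L. Finschi: *Randomized Pivot Algorithms in Linear Programming*, Institut für Operations Research, ETH Zürich, 1997.

[3] O. Friedmann, T. D. Hansen, U. Zwick: Random-Facet and Random-Bland require subexponential time even for shortest paths, arXiv:1410.7530, 2014.

[4] K. Fukuda, B. Kaluzny: The criss-cross method can take $\Omega(n^d)$ pivots, In *Proc. 20th Annu. Sympos. Comput. Geom.*, 2004, pp. 401–408.

[5] R. Gillmann: The Random Edge simplex algorithm on dual cyclic 4-polytopes, arXiv:math/0605117, 2006.

[6] M. Goldwasser: A survey of linear programming in randomized subexponential time, *SIGACT News*, 26 no. 2, 1995, pp. 96–104.

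[7] V. Kaibel, R. Mechtel, M. Sharir, G. M. Ziegler: The simplex algorithm in dimension three, arXiv:math/0309351, 2003.

[8] G. Kalai: A subexponential randomized simplex algorithm, In *Proc. 24th Annu. ACM Sympos. Theory Comput.*, 1992, pp. 475–482.

[9] V. Klee, G. J. Minty: How good is the simplex algorithm?, In *Inequalities III*, Academic Press, 1972, pp. 159–175.

[10] E. Kostina: The long step rule in the bounded-variable dual simplex method: numerical experiments, *Mathematical Methods of Operations Research*, 55, 2002, pp. 413–429.

[11] J. Matoušek, M. Sharir, E. Welzl: A subexponential bound for linear programming, *Algorithmica*, 16, 1996, pp. 498–516.

[12] P. McMullen: The maximum numbers of faces of a convex polytope, *Mathematika*, 17, 1970, pp. 179–184.

[13] R. Seidel: Small-dimensional linear programming and convex hulls made easy, *Discrete & Computational Geometry*, 6, 1991, pp. 423–434.
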